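\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\pack}{\operatorname{pack}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kk}{\texorpdfstring{$k$}{k}}

\title{Hierarchical \kk-center below the factor eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the factor $8$ of Dasgupta and Long for hierarchical $k$-center can be beaten in polynomial time. For every finite metric space, our deterministic algorithm computes a hierarchical clustering whose $k$-clustering has radius at most $8-\eta$ times the optimum for all $k$ simultaneously, where $\eta=6\cdot 10^{-8}$. The center of a cluster may be any input point, inside or outside the cluster. We also prove that no hierarchical clustering algorithm can beat $8$ when it is compared with the classical lower bound given by $k+1$ pairwise distant points. Our algorithm works with covering numbers instead, and exploits the way in which they change across scales.
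\end{abstract}

\section{Introduction}

In the $k$-center problem we are given a finite metric space $P$ and want to cover it by $k$ balls of the smallest possible radius, centered at points of $P$. Few clustering problems are understood as well. The algorithms of Gonzalez~\cite{G85} and of Hochbaum and Shmoys~\cite{HS86} lose a factor of $2$, and every smaller factor is NP-hard to achieve~\cite{HN79}. Both algorithms rest on the \emph{packing bound}: if $P$ contains $k+1$ points at pairwise distance at least $2r$, then $k$ balls that cover $P$ need radius at least $r$.

Often the number of clusters is not known in advance. One then asks for a \emph{hierarchical} clustering, which contains a partition into $k$ clusters for every $k$, each obtained from the next finer one by a single merge. It is a \emph{pointwise $c$-approximation} if, for every $k$, the largest radius in its $k$-clustering is at most $c$ times the optimal $k$-center cost. In 2002, Dasgupta and Long~\cite{DL05} gave a polynomial-time pointwise $8$-approximation. The general framework of Lin et al.~\cite{LNRW10} leads to the same factor. Schmidt and Sohler~\cite{SS19} showed how to maintain hierarchies of this kind under insertions and deletions in Euclidean space, and noted that $8$ had not been improved even in the static setting. To our knowledge, this has not changed since.

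The number $8$ is the product of two factors. Making the clusterings nested costs a factor of $4$, and this is the best possible ratio even with unlimited running time~\cite{G20,AR22}. Solving $k$-center at a single scale costs a factor of $2$, which is the best possible ratio in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Since neither factor can be lowered, one may expect their product to be the right answer. We show that it is not.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let $\eta=6\cdot10^{-8}$. There is a deterministic polynomial-time algorithm that computes a pointwise $(8-\eta)$-approximation for hierarchical $k$-center in every finite metric space $P$. Here the center of a cluster may be any point of $P$.
\end{restatable}

The result is qualitative. We have not optimized $\eta$, and the running time has a large exponent and an enormous constant factor. The algorithm is static. Its partitions are nested, but unlike in~\cite{DL05} its center sets need not be, and a center need not belong to the cluster that it serves. We make no claim for variants that require these properties, or for the diameter objective.

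The analyses in \cite{DL05} and \cite{SS19} compare the hierarchy with the packing bound. Our second result says that no such analysis can get below $8$, whatever the algorithm and its running time. Let $\pack_k$ be the largest $r$ for which $P$ has $k+1$ points at pairwise distance at least $2r$.

\begin{restatable}{theorem}{thmPack}\label{thm:pack}
For every $c<8$ there is a finite metric space $P$ such that every hierarchical clustering of $P$ has, for some $k<|P|$, a $k$-clustering of radius greater than $c\cdot\pack_k$. This holds even though the center of a cluster may be any point of $P$.
\end{restatable}

The idea behind Theorem~\ref{thm:main} is that the factor $2$ cannot be forced on the same clusters over many consecutive scales. If the current clusters are slightly smaller than the usual doubling schedule allows, then this reserve lets us keep a ratio below $8$ for a constant number of scales (Section~\ref{sec:stages}). It is therefore enough to find, in every such window of scales, one place where the reserve can be restored. We call such a place a \emph{shortcut}.

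The usual merging step at scale $\rho$ adds $2\rho$ to the radius. Covering the current centers by a set cover algorithm adds only $\rho$, but produces too many clusters. We can use the saving to work at a larger scale, where fewer balls are needed, and this decrease may pay for the surplus. We show that it fails to do so throughout a window only if the factors by which the covering number falls shrink like iterated logarithms. In that case almost all neighborhoods are small enough to be solved exactly. Each of them either has a cheap cover or has many optimal centers nearby, and neighborhoods of the second kind can be merged into very few clusters. Section~\ref{sec:shortcuts} describes the shortcuts and Section~\ref{sec:exists} shows that one of them always exists. Theorem~\ref{thm:pack} is proved in Section~\ref{sec:pack}.

\paragraph{Additional related work.}
The doubling algorithm of Charikar et al.~\cite{CCFM04} for incremental clustering also has ratio $8$. Das and Kenyon-Mathieu~\cite{DK09} relate it to the algorithm of Dasgupta and Long and show that both analyses are tight for the diameter objective. A random choice of the scales gives an expected ratio of $2e$ for each fixed $k$~\cite{CCFM04,DL05}, but this does not yield one hierarchy that is this good for all $k$. The existence of a pointwise $4$-approximation is due to Gro{\ss}wendt~\cite{G20} and the matching lower bound to Arutyunova and R\"oglin~\cite{AR22}. The upper bound starts from optimal $k$-center solutions.

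We build on three known ideas. The connection between nested solutions and online bidding was developed by Chrobak et al.~\cite{CKNY08}. Panigrahy and Vishwanathan~\cite{PV98} apply greedy set cover repeatedly to the current centers in their $O(\log^* n)$-approximation for asymmetric $k$-center. Finishing the greedy algorithm with a maximum matching was proposed by Goldschmidt, Hochbaum and Yu~\cite{GHY93}. We prove the versions of these ideas that we need.

\subsection{Preliminaries}

The input is a set $P$ of $n\ge2$ distinct points together with a rational-valued metric $\dist$. A \emph{$\rho$-ball} is a set $\{p\in P:\dist(p,c)\le\rho\}$ with $c\in P$. The \emph{covering number} $\kappa(\rho)$ is the least number of $\rho$-balls that cover $P$. It is non-increasing, and it depends only on the largest distance in $P$ that is at most $\rho$, where $0$ counts as a distance. The optimal $k$-center cost is $\opt_k=\min\{\rho:\kappa(\rho)\le k\}$.

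\subsection{The Hierarchical \kk-Center Problem}

The radius of a cluster $C\subseteq P$ is
\[
\rad(C)=\min_{c\in P}\max_{p\in C}\dist(p,c),
\]
and the radius $\rad(\C)$ of a partition $\C$ is the largest radius of its clusters. A partition \emph{refines} another if each of its clusters lies inside a cluster of the other. Refining a partition does not increase its radius. A hierarchical clustering is a sequence $\C_1,\dots,\C_n$ of partitions of $P$ in which $\C_k$ has $k$ clusters and $\C_{k+1}$ refines $\C_k$. It is a pointwise $c$-approximation if $\rad(\C_k)\le c\cdot\opt_k$ for all $k$.

\section{Building a hierarchy in stages}\label{sec:stages}

We cannot compute $\kappa$, so we keep an \emph{estimate} $b$ for it. This is a non-increasing integer-valued function with $1\le b\le\kappa$ that, like $\kappa$, depends only on the largest distance not exceeding its argument. Initially, $b$ equals $n$ below the smallest positive distance and $1$ from there on. We call a radius $\rho$ \emph{tight} if $b(\rho)=\kappa(\rho)$.

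During the algorithm every cluster has a designated center in $P$, and radii are measured from these centers.

\begin{definition}
A \emph{stage} is a pair $(\D,\tau)$, where $\tau>0$ and $\D$ is a partition of $P$ with designated centers such that $|\D|\le b(\tau)$. It is \emph{fresh} if the radius of $\D$ is at most $3.96\,\tau$. A move from a stage $(\D,\tau)$ to a stage $(\D',\tau')$ is \emph{legal} if $\D$ refines $\D'$ and the radius of $\D'$ is at most $(8-\eta)\tau$.
\end{definition}

The initial stage consists of the singletons, with $\tau$ equal to half the smallest positive distance. It is fresh.

\begin{lemma}\label{lem:hierarchy}
A sequence of legal moves from the initial stage to a stage with one cluster yields a pointwise $(8-\eta)$-approximation.
\end{lemma}
\begin{proof}
Let $(\D_j,\tau_j)$, $j\ge0$, be the stages. Pass from $\D_{j-1}$ to $\D_j$ by merging two clusters at a time. This defines $\C_n,\dots,\C_1$. For $k<n$, let $j\ge1$ be the first index with $|\D_j|\le k$. Then $k<|\D_{j-1}|\le\kappa(\tau_{j-1})$, so $\opt_k>\tau_{j-1}$. Since $\C_k$ refines $\D_j$, its radius is at most $(8-\eta)\tau_{j-1}$.
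\end{proof}

\paragraph{Improving the estimate.}
Our bounds on radii will always hold. In contrast, a bound on a number of clusters may be proved under the assumption that one specified radius $\rho$ is tight. Every such bound is expressed in terms of $b$, and the algorithm checks it. If it is violated, then $\kappa(\rho)>b(\rho)$. We then increase $b(\rho)$ by one, raise the values at smaller radii as far as monotonicity requires, and restart from the initial stage. The result is again an estimate. As there are at most $n^2$ distances and $b\le n$, we restart at most $n^3$ times. From now on we consider one run with a fixed $b$, and we take the checked bounds for granted.

\paragraph{Merging clusters.}
We represent each current cluster by an \emph{element} located at its center. Several elements may have the same location. Suppose that we cover the elements by $r$-balls, assign each element to one ball that contains it, and merge the clusters assigned to the same ball. If the centers of the balls become the new centers, then the radius grows by at most $r$.

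The standard way to do this is a \emph{net step at scale $\rho$}. We choose a maximal set of elements at pairwise distance greater than $2\rho$, called \emph{net elements}. Each net element is assigned to itself, and every other element is assigned to a net element within distance $2\rho$. The elements assigned to one net element form its \emph{cell}. The radius grows by at most $2\rho$. No $\rho$-ball contains two net elements, so if $\rho$ is tight, there are at most $b(\rho)$ cells.

\paragraph{Reaching a given scale.}
Net steps at scales that double exactly lead to the ratio $8$. From a fresh stage we can go a little faster, and we can adjust the speed so as to arrive at a scale of our choice. Let $W=4000$, and note that $\eta\le1/W^2$.

\begin{lemma}\label{lem:steer}
Let $(\D,\tau)$ be a fresh stage and let $2^{1001}\tau\le t\le2^W\tau$. Then at most $W$ net steps, all of them legal moves, lead to a stage $(\D',t)$ of radius at most $(4-\frac1{2W})\,t$.
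\end{lemma}
\begin{proof}
Scale the metric so that $\tau=1$. Write $t=2^mv$ with $2\le v<4$, so that $1000\le m<W$. Define
\[
\theta=\frac{v-0.99}{\frac{3m}4+\frac12+\frac1{4m}},\qquad
\psi_j=0.99+\theta\Bigl(j-\frac{j^2}{4m}\Bigr),\qquad
\phi_j=2\psi_j-\psi_{j-1}.
\]
Then $1/m\le\theta\le5/m$. For $1\le j\le m$ we have $\psi_j-\psi_{j-1}\ge\theta/2$ and $\phi_j=\psi_{j+1}+\theta/(2m)$. The $\phi_j$ increase to $\phi_m=v$.

We perform net steps at the scales $\tau_j=2^j\phi_j$ for $j=1,\dots,m$. The last scale is $t$. The numbers $R_j=2^{j+2}\psi_j$ satisfy $R_0=3.96$ and $R_j=R_{j-1}+2\tau_j$, so $R_j$ bounds the radius after step $j$. The first move is legal because $R_1=8\psi_1\le7.96$. The others are legal because for $1\le j<m$,
\[
\frac{R_{j+1}}{\tau_j}=\frac{8\psi_{j+1}}{\phi_j}=8-\frac{4\theta}{m\phi_j}\le8-\frac1{m^2}\le8-\eta.
\]
Finally, $R_m/t=4-4(\psi_m-\psi_{m-1})/v\le4-\theta/2\le4-\frac1{2W}$.
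\end{proof}

\section{Three Kinds of Shortcuts}\label{sec:shortcuts}

The algorithm works in \emph{rounds}, each of which leads from one fresh stage to another. In this section and the next we consider one round and scale the metric so that it starts at $\tau=1$. We set
\[
t_0=2^{1001},\qquad T=2^W,\qquad q=T/128,\qquad \sigma=2.025,\qquad \delta=10^{-5},
\]
and we define
\[
D(s,t)=b(s)-b(t),\qquad a(t)=b(t)-b(T).
\]
Thus $D(s,t)$ is the drop of the estimate between $s$ and $t$, and $a(t)$ is the drop that remains until the end of the window $[t_0,T]$.

\subsection{Optimal Centers That Are Close to Each Other}

For the analysis at a radius $\rho$, fix a set $O$ of $\kappa(\rho)$ centers whose $\rho$-balls cover $P$. Give every element an \emph{owner} in $O$ within distance $\rho$. Let $G$ be the graph on $O$ that joins centers at distance at most $4\rho$. Let $\nu_M$ be the number of vertices of $G$ that lie in components with more than $M$ vertices. These are the centers that can make covering difficult. They also cause a drop at a larger scale, which allows us to bound their number.

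\begin{lemma}\label{lem:collapse}
Let $M\ge1$ be an integer. If $\rho$ is tight and $(8M+1)\rho\le T$, then $\nu_M\le(1+1/M)\,a(\rho)$.
\end{lemma}
\begin{proof}
Among the $\nu_M$ vertices, choose a maximal set $I$ whose members are pairwise more than $2M$ edges apart. Every member of $I$ has at least $M+1$ vertices within $M$ edges, and these neighborhoods are disjoint. Hence $|I|\le\nu_M/(M+1)$. Each of the $\nu_M$ vertices is within distance $8M\rho$ of $I$. Replacing them by $I$ shows that
\[
b(T)\le\kappa((8M+1)\rho)\le b(\rho)-\nu_M+\frac{\nu_M}{M+1}.\qedhere
\]
\end{proof}

\subsection{Merging by Set Cover}

A \emph{cover step at scale $\rho$} covers the elements by $\rho$-balls, so the radius grows by at most $\rho$. It works as follows. Join two elements if their distance is at most $2\rho$. For every component of this graph that can be covered by at most ten $\rho$-balls, find a smallest cover by enumeration. For the remaining elements, repeatedly choose a ball that contains the most uncovered elements, as long as it contains at least three. After that no ball contains more than two uncovered elements, and we cover those optimally by computing a maximum matching.

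For integers $m\ge0$, let $h(m)=\sum_{j=2}^{m+1}1/\max\{j,3\}$, and interpolate linearly between integers. The function $h$ is increasing and concave, its slope is at most $1/3$, and $h(0)=0$. For $x\ge1$ we put
\[
g(x)=1+1.1\cdot h\Bigl(\frac{x-1}{1.1}\Bigr).
\]

\begin{lemma}\label{lem:cover}
Let $(\D,t)$ be a stage and let $\rho\ge t$ be tight. The number $N'$ of clusters after a cover step at scale $\rho$ satisfies
\begin{itemize}
\item[(a)] $N'\le b(\rho)+D(t,\rho)/3$, and
\item[(b)] $N'\le b(T)+a(\rho)\cdot g\bigl(a(t)/a(\rho)\bigr)$, provided that $81\rho\le T$ and $a(\rho)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $k'\le b(\rho)$ be the number of centers in $O$ that own an element, and let $n_o$ be the number of elements owned by $o$. The elements of one owner lie in one component. A component handled by enumeration therefore uses at most one ball per owner. Let $O'$ be the set of owners of the remaining elements.

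Split the unit cost of each greedily chosen ball evenly among the elements that it newly covers. Fix $o\in O'$ and order its elements by the time at which they are covered, placing those left for the matching at the end. If the $j$-th element from the end is covered greedily, then it pays at most $1/\max\{j,3\}$, since at that time the ball around $o$ contains at least $j$ uncovered elements. The matching uses at most one ball for each owner that has an element left, and we charge this ball to that owner's last element. In either case the last element of $o$ pays at most $1$. So $o$ is charged at most $1+h(n_o-1)$, and
\[
N'\le k'+\sum_{o\in O'}h(n_o-1),\qquad\text{where}\quad\sum_{o\in O'}(n_o-1)\le|\D|-k'\le b(t)-k'.
\]
This gives $N'\le k'+(b(t)-k')/3$, and (a) follows from $k'\le b(\rho)$.

The owners of two adjacent elements are within distance $4\rho$. A component that was not handled by enumeration has more than ten owners, and they are connected in $G$. Hence Lemma~\ref{lem:collapse} gives $|O'|\le\nu_{10}\le V$, where $V=1.1\,a(\rho)$. By concavity and $h(0)=0$,
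\[
N'\le k'+V\cdot h\Bigl(\frac{b(t)-k'}V\Bigr)\le b(\rho)+V\cdot h\Bigl(\frac{b(t)-b(\rho)}V\Bigr).
\]
The second inequality holds because the slope of $h$ is less than $1$. The right-hand side is the bound in (b).
\end{proof}

\begin{lemma}\label{lem:g}
For all $x\ge1$ we have $g(x)\le1+1.1\ln x$ and $g(x)\le x^{0.48}$.
\end{lemma}
\begin{proof}
For an integer $m\ge0$, the slope of $g$ between $1+1.1m$ and $1+1.1(m+1)$ is at most $1/(m+2)$, and this is at most $1.1/x$ on that interval. Since $g(1)=1$, the first bound follows. For the second, we compare the values at the next five breakpoints of $g$:
\[
\begin{array}{l|ccccc}
x&2.1&3.2&4.3&5.4&6.5\\\hline
g(x)\text{ is at most}&1.367&1.734&2.009&2.229&2.412\\
x^{0.48}\text{ is at least}&1.427&1.747&2.014&2.246&2.455
\end{array}
\]
As $x^{0.48}$ is concave, the bound holds on $[1,6.5]$. For $x\ge6.5$ the derivative of $x^{0.48}$ is at least $0.48\cdot2.455/x>1.1/x$.
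\end{proof}

It matters that the exponent is below $1/2$. A cover step at scale $4t$ adds as much to the radius as a net step at scale $2t$. If $a$ falls by a factor $\lambda$ whenever the scale doubles, the two steps leave at most $\lambda^{0.96}a(4t)$ and $\lambda\,a(4t)$ clusters in excess of $b(T)$. So the cover step has the better bound for every constant rate $\lambda>1$.

\subsection{Taking a Shortcut}

Let $c_0$ be an absolute constant such that
\begin{equation}\label{eq:c0}
2^{12W+2}\bigl(1+3.3\ln(1+3.3\ln n)\bigr)^{2W}\le\lceil\log_2n\rceil+c_0\qquad\text{for all }n\ge1.
\end{equation}

\begin{definition}\label{def:shortcut}
A number $t\in[t_0,T]$ is a \emph{shortcut} if one of the following holds.
\begin{itemize}
\item[(A)] $D(t,1.37t)\le2\,D(1.37t,1.42t)$.
\item[(B)] $t\le q/4$, $a(4t)>0$, and $a(4t)\cdot g\bigl(a(t)/a(4t)\bigr)\le a(\sigma t)$.
\item[(C)] $t\le q/4$, and the numbers $\rho=2(1+\delta)t$ and $S=\max\{D(3.56t,4t),D(4t,4.9t)\}$ satisfy
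\[
S>0,\qquad288\,a(\rho)^3\le S^2a(2t),\qquad2a(t)/S\le\lceil\log_2n\rceil+c_0.
\]
\end{itemize}
\end{definition}

These conditions depend only on $b$ and $n$, so we can test them at the start of the round. We then use Lemma~\ref{lem:steer} to go to $t$. In the next two lemmas, $(\D,t)$ is the stage reached in this way and $R=(4-\frac1{2W})t$ is the bound on its radius.

\begin{lemma}\label{lem:AB}
If $t$ satisfies (A) or (B), then one cover step is a legal move from $(\D,t)$ to a fresh stage.
\end{lemma}
\begin{proof}
In case (A) we use the scale $1.42t$. We have $D(t,1.42t)\le3D(1.37t,1.42t)$, so Lemma~\ref{lem:cover}(a) leaves at most $b(1.37t)$ clusters. Their radius is at most $5.42t$, which is less than $3.96\cdot1.37t$.

In case (B) we use the scale $4t$. Lemma~\ref{lem:cover}(b) leaves at most $b(\sigma t)$ clusters. Their radius is at most $R+4t\le(8-\eta)t$, which is less than $3.96\,\sigma t$.
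\end{proof}

\paragraph{Treating cells separately.}
In case (C), the drop between $2t$ and $\rho$ is much larger than all of the remaining drop. This allows us to split cells into many pieces. We make two moves, and different clusters save radius in different moves.

We begin by computing the cells of a net step at scale $\rho$. Put $V=2a(\rho)$ and $Q=(6V/S)^2$. Since $0<S\le a(\rho)$, we have $Q\ge144$. A cell is \emph{large} if it has more than $1+2a(t)/S$ elements. For every other cell we compute a smallest cover of its elements by $\rho$-balls, using dynamic programming over subsets. This takes polynomial time because the cell has $\log_2n+O(1)$ elements. We call the cell \emph{easy} if the cover has at most $Q$ balls, and \emph{hard} otherwise.

\begin{lemma}\label{lem:cells}
Let $t$ satisfy (C) and let $\rho$ be tight.
\begin{itemize}
\item[(a)] There are at most $S/2$ large cells.
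\item[(b)] At most $V$ cells need more than one $\rho$-ball.
\item[(c)] The greedy set cover algorithm covers the net elements of all hard cells by at most $S/2$ balls of radius $3\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The cells define a partition of radius at most $R+2\rho\le T$, so there are at least $b(T)$ of them. There are at most $b(t)$ elements. Hence at most $a(t)$ elements are not net elements, and every large cell contains more than $2a(t)/S$ of these.

(b) Consider a cell with net element $z$. The owner of any element of the cell is within distance $3\rho$ of $z$, and thus within distance $4\rho$ of the owner of $z$. If the cell needs more than one ball, then it has at least two owners, and none of them is isolated in $G$. Different net elements have different owners. So the number of such cells is at most $\nu_1$, and $\nu_1\le V$ by Lemma~\ref{lem:collapse}.

(c) Assume that there is a hard cell. Every hard cell has more than $Q$ owners. By the proof of (b), its net element is within distance $3\rho$ of more than $Q$ of the at most $V$ non-isolated vertices of $G$. In particular, $V>Q$. By averaging, every greedily chosen ball covers at least a $Q/V$ fraction of the net elements that are still uncovered. We start with at most $V$ of them, so after $\lceil(V/Q)\ln Q\rceil$ balls at most $V/Q$ are left. The total number of balls is at most
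\[
\frac VQ(\ln Q+2)\le\frac{3V}{\sqrt Q}=\frac S2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:C}
If $t$ satisfies (C), then two legal moves, computable in polynomial time, lead from $(\D,t)$ to a fresh stage.
\end{lemma}
\begin{proof}
In the first move, every large or hard cell becomes one cluster, centered at its net element. Every easy cell gives one cluster for each ball of its cover. The clusters from easy cells have radius at most $R+\rho$, and all clusters have radius at most
\[
R+2\rho=\Bigl(8-\frac1{2W}+4\delta\Bigr)t\le(8-\eta)t.
\]
There are at most $b(\rho)$ cells. By Lemma~\ref{lem:cells}(b), the number of clusters is at most
\[
b(\rho)+(Q-1)V\le b(T)+QV=b(T)+\frac{288\,a(\rho)^3}{S^2}\le b(2t).
\]
So this is a legal move to a stage with parameter $2t$.

For the second move, choose $(\tau',\rho')\in\{(3.56t,4t),(4t,4.9t)\}$ with $D(\tau',\rho')=S$. We apply a net step at scale $\rho'$ to the clusters from easy cells. We merge the clusters from hard cells according to the cover in Lemma~\ref{lem:cells}(c), and we keep the clusters from large cells unchanged. This leaves at most $b(\rho')+S/2+S/2=b(\tau')$ clusters.

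The clusters that come from hard or large cells now have radius at most $R+5\rho\le14.01t$. The others have radius at most $R+\rho+2\rho'$. This is at most $14.01t$ if $\tau'=3.56t$, and at most $15.81t$ if $\tau'=4t$. Since $3.96\cdot3.56>14.01$ and $3.96\cdot4>15.81$, the new stage with parameter $\tau'$ is fresh. The move is legal because $15.81t\le(8-\eta)\cdot2t$.
\end{proof}

\section{Every Window Contains a Shortcut}\label{sec:exists}

The rest of the argument does not involve the metric. It uses only that $b$ is a non-increasing function with values in $\{1,\dots,n\}$. Throughout Lemmas~\ref{lem:dense} to~\ref{lem:exists} we assume that no $t\in[t_0,T]$ satisfies (A) or (B). We will find a $t$ that satisfies (C).

\subsection{Consequences of Missing Shortcuts}

The absence of (A) means that every interval of scales with ratio $1.37$ carries a fixed fraction of the remaining drop.

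\begin{lemma}\label{lem:dense}
For all $t\in[t_0,T]$ we have $D(t,1.37t)>0$ and $a(t)\le(T/t)^{12}\,D(t,1.37t)$.
\end{lemma}
\begin{proof}
Since (A) fails, $D(1.37s,1.42s)<D(s,1.37s)/2$ for all $s\in[t_0,T]$. This gives the first claim. Let $\omega=1.42/1.37$, and let $i\ge0$ be the least integer with $1.37\,\omega^it\ge T$. Then $\omega^i\le T/t$. Using the inequality for $s=t,\omega t,\dots,\omega^{i-1}t$, we obtain by induction that
\[
a(t)\le D(t,1.37\,\omega^it)\le1.5^i\,D(t,1.37t).
\]
The second claim follows from $1.5\le\omega^{12}$.
\end{proof}

In particular, $a$ is positive on $[t_0,q]$. The absence of (B) now gives
\begin{equation}\label{eq:noB}
\frac{a(\sigma t)}{a(4t)}<g\Bigl(\frac{a(t)}{a(4t)}\Bigr)\qquad\text{for all }t\in[t_0,q/4].
\end{equation}
We combine this with each of the two bounds in Lemma~\ref{lem:g}. The power bound shows that $a$ falls by a very large factor within the window. Let $u=2^{1100}$ and $X(p)=a(p)/a(q)$.

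\begin{lemma}\label{lem:large}
We have $\ln X(u)\ge2^{36}$.
\end{lemma}
\begin{proof}
Let $L=\ln a$. By \eqref{eq:noB} and $g(x)\le x^{0.48}$, we have $L(\sigma t)\le0.48\,L(t)+0.52\,L(4t)$ for $t\in[t_0,q/4]$. The function $p\mapsto p^{-1/20}$ satisfies the reverse inequality, because
\[
\sigma^{-1/20}>0.9653>0.48+0.52\cdot4^{-1/20}.
\]
Put $A=L(u)-L(q/2)\ge0$, and for $p\in[u,q]$ define
\[
F(p)=L(p)-L(q/2)-A\cdot(\sigma u/p)^{1/20}.
\]
By monotonicity of $L$, we have $F\le0$ on $[u,\sigma u]$ and on $[q/2,q]$. For $p\in[\sigma u,q/2]$ we have $F(p)\le0.48\,F(p/\sigma)+0.52\,F(4p/\sigma)$.

Suppose that $F^*=\sup F$ is positive. The last inequality gives $F^*-F(p)\ge0.52\,(F^*-F(4p/\sigma))$. Starting from any $p\in[\sigma u,q/2]$, at most $2W$ multiplications by $4/\sigma$ lead into $[q/2,q]$. Therefore $F^*-F(p)\ge0.52^{2W}F^*$ for all $p\in[u,q]$, which contradicts the definition of $F^*$.

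Hence $F(q/4)\le0$. Lemma~\ref{lem:dense} with $t=q/4=T/2^9$ yields
\[
L(q/4)-L(q/2)\ge D(q/4,q/2)/a(q/4)\ge2^{-108}.
\]
As $q/(4\sigma u)\ge2^{2880}$, we conclude that $\ln X(u)\ge A\ge2^{144}\cdot2^{-108}$.
\end{proof}

The logarithmic bound on $g$ controls how the rate of decrease changes with the scale. Let $\mu=4/\sigma\approx1.975$. For $s\in[t_0,q/\mu]$ define
\[
Y(s)=\max\Bigl\{\frac{a(p)}{a(\mu p)}:s\le p\le q/\mu\Bigr\},
\]
and let $y=Y(u)$.

\begin{lemma}\label{lem:tower}
The following statements hold.
\begin{itemize}
\item[(a)] $2^{12W+2}X(t)\le\lceil\log_2n\rceil+c_0$ for all $t\in[8t_0,q]$.
\item[(b)] $\ln y\ge8\cdot10^6$ and $\ln X(u/8)\ge\frac14\exp(y/4)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s\in[t_0,q/\mu]$, the interval $[s,q]$ is the union of at most $2W$ intervals of the form $[p,\mu p]$. Thus
\begin{equation}\label{eq:XY}
Y(s)\le X(s)\le Y(s)^{2W}.
\end{equation}
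Let $t_0\le s\le t\le q/4$. The interval $[t,4t]$ is the union of the intervals $[p,\mu p]$ for $p\in\{t,\mu t,\sigma t\}$, so $a(t)/a(4t)\le Y(s)^3$. We insert this into \eqref{eq:noB}, use $g(x)\le1+1.1\ln x$, and maximize over $t$. The result is
\begin{equation}\label{eq:log}
Y(\sigma s)\le1+3.3\ln Y(s)\qquad\text{for all }s\in[t_0,q/4].
\end{equation}

(a) We have $Y(t_0)\le n$ and $\sigma^2\le8$. Two applications of \eqref{eq:log} give $Y(8t_0)\le1+3.3\ln(1+3.3\ln n)$. The claim follows from \eqref{eq:XY}, \eqref{eq:c0} and the monotonicity of $X$.

(b) By \eqref{eq:XY} and Lemma~\ref{lem:large}, $\ln y\ge2^{36}/(2W)\ge8\cdot10^6$. Whenever $Y(\sigma s)\ge6$, inequality \eqref{eq:log} implies $\ln Y(s)\ge Y(\sigma s)/4$. Hence $Y(u/\sigma)\ge\exp(y/4)$ and $\ln Y(u/\sigma^2)\ge\frac14\exp(y/4)$. Finally, $X(u/8)\ge Y(u/\sigma^2)$.
\end{proof}

\subsection{Finding the Shortcut}

Part (b) of Lemma~\ref{lem:tower} says that $X$ grows enormously as we go back to smaller scales. This growth takes place over a constant number of intervals of ratio $1+\delta$. In one of them it must be steep enough for (C).

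\begin{lemma}\label{lem:exists}
Some $t\in[8t_0,q/4]$ satisfies (C).
\end{lemma}
\begin{proof}
Let $K=2^{24W+11}$ and $p_i=(q/2)(1+\delta)^{-i}$. Let $B$ be the first index with $p_B\le u/8$, so that $B\le3\cdot10^8$. Suppose that $X(p_i)\le K\cdot X(p_{i-1})^3$ for all $1\le i\le B$. Then $KX(p_i)\le(KX(p_{i-1}))^3$. We have $K\le y$, and $X(p_0)\le y^2$ because two intervals of ratio $\mu$ cover $[q/2,q]$. It follows that
\[
\tfrac14\exp(y/4)\le\ln X(u/8)\le\ln X(p_B)\le3^{B+1}\ln y.
\]
This is impossible for $y\ge\exp(8\cdot10^6)$.

So $X(p_i)>K\cdot X(p_{i-1})^3$ for some $1\le i\le B$. We choose $t=p_i/2$. Then $8t_0\le u/32\le t\le q/4$, and the number $\rho$ in (C) equals $p_{i-1}$. Since $1.37\cdot3.56\le4.9$ and $3.56t\le q$, Lemma~\ref{lem:dense} gives
\[
S\ge\tfrac12D(3.56t,4.9t)\ge\tfrac12T^{-12}a(3.56t)\ge2^{-12W-1}a(q)>0.
\]
Consequently,
\[
S^2a(2t)\ge2^{-24W-2}a(q)^3\cdot K\cdot X(\rho)^3=512\,a(\rho)^3.
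\]
Moreover, $2a(t)/S\le2^{12W+2}X(t)\le\lceil\log_2n\rceil+c_0$ by Lemma~\ref{lem:tower}(a).
\end{proof}

Thus a shortcut exists for every estimate $b$, and we can complete the algorithm.

\thmMain*
\begin{proof}
We start at the initial stage, which is fresh. In each round we find a shortcut $t$, go there by Lemma~\ref{lem:steer}, and reach the next fresh stage by Lemma~\ref{lem:AB} or Lemma~\ref{lem:C}. All moves are legal. Each round multiplies $\tau$ by at least $2^{1001}$. Once $\tau$ reaches the diameter of $P$, we have $b(\tau)=1$, so one cluster is left and Lemma~\ref{lem:hierarchy} applies.

The bounds that assume tightness are those on the number of cells of a net step, on the number of clusters after a cover step, on the number of easy cells that are split, and on the size of the greedy cover of the hard cells. Each of them can be checked, and each assumes the tightness of a single known radius. A run therefore either succeeds or improves the estimate, and there are at most $n^3+1$ runs.

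It remains to bound the time for one run. The number of rounds is logarithmic in the ratio of the largest to the smallest positive distance, and hence polynomial in the input size. A round has at most $W+2$ moves, each computable in polynomial time. The conditions in Definition~\ref{def:shortcut} evaluate the right-continuous step function $b$ at $T$ and at a constant number of fixed rational multiples of $t$. To find a shortcut, it is thus enough to test $t_0$ and the $O(n^2)$ values of $t$ for which one of these multiples is a distance in $P$. All scales that occur are rational numbers of polynomial length.
\end{proof}

\section{The Limit of the Packing Bound}\label{sec:pack}

We finally show that the packing bound could not have been used in place of our estimate. The example is a product of uniform metrics. As in the lower bound of Arutyunova and R\"oglin~\cite{AR22}, the point is that radii from different scales add up. The proof ends with the standard lower bound of $4$ for online bidding, see~\cite{CKNY08}.

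\thmPack*
\begin{proof}
We may assume $c>0$. Let $m$ be large in terms of $c$, and choose integers $\Gamma_1,\dots,\Gamma_m$ with $\Gamma_i>2m\prod_{j<i}\Gamma_j$. Let
\[
P=\prod_{i=1}^m\{1,\dots,\Gamma_i\},\qquad\dist(p,p')=\sum_{i:\,p_i\ne p'_i}2i,\qquad k_i=|P|/\Gamma_i.
\]
Among any $k_i+1$ points, two differ only in coordinate $i$. Thus $\pack_{k_i}\le i$. Suppose that a hierarchical clustering has $\rad(\C_{k_i})\le ci$ for all $i$. We call $\C_{k_i}$ \emph{level $i$}, and we let level $0$ consist of the singletons.

As long as some cluster on a level $i\ge1$ has a positive number of remaining points that is less than $\Gamma_i/(2m)$, we discard these points. In total we discard at most $\sum_ik_i\Gamma_i/(2m)=|P|/2$ points. We restrict all clusters to the remaining points and ignore those that become empty. Centers may still be chosen from all of $P$. Let $\tp(C)$ be the largest coordinate that is not constant on $C$, or $0$ if $C$ is a singleton. A cluster on level $i\ge1$ has more than $\prod_{j<i}\Gamma_j$ points, so $\tp(C)\ge i$.

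We claim that for every cluster $C$ there are integers $0=x_0<x_1<\dots<x_r=\tp(C)$ whose partial sums $s_\ell=x_1+\dots+x_\ell$ satisfy
\[
2s_r\le\rad(C)\qquad\text{and}\qquad2s_\ell\le c\,(x_{\ell-1}+1)\quad\text{for }1\le\ell\le r.
\]
We use induction on the level $i$ of $C$. For $i=0$ we take $r=0$. Let $i\ge1$ and $x=\tp(C)$. If a cluster $C'\subseteq C$ on level $i-1$ has $\tp(C')=x$, we use its sequence. Otherwise coordinate $x$ is constant on each such $C'$, but not on $C$. Let $z$ be an optimal center for $C$. Then some $C'$ differs from $z$ in coordinate $x$. Changing this coordinate of $z$ gives a center for $C'$, and shows that $\rad(C)\ge\rad(C')+2x$. We append $x$ to the sequence of $C'$. The claim follows because $\rad(C)\le ci\le c\,(\tp(C')+1)$.

For a cluster on level $m$ we obtain a sequence with $x_r=m$. Put $\alpha=c/2<4$ and $y_\ell=s_\ell/s_{\ell-1}$ for $\ell\ge2$. The inequalities above give $s_1\le4$ and $1<y_\ell\le8$. For $\ell\ge3$ we have $x_{\ell-1}=s_{\ell-1}-s_{\ell-2}$. Since $1-1/w\le w/4$ for all $w>0$, we get
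\[
y_\ell\le\alpha\Bigl(1-\frac1{y_{\ell-1}}\Bigr)+\frac\alpha{s_{\ell-1}}\le\frac\alpha4\,y_{\ell-1}+\frac4{\ell-1}.
\]
This recurrence forces $y_\ell<1$ beyond an index $r_0$ that depends only on $c$. Hence $r\le r_0$ and $m\le s_r\le4\cdot8^{r_0}$, which is false for large $m$.
\end{proof}

\end{document}
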